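\documentclass{amsproc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\defeq}{\triangleq}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vx}{\vect{x}}
\newcommand{\wps}{w_{\mathrm{p}}}

\begin{document}

\title[Short Proofs of Pseudo-Weight Bounds]
      {Short Proofs of Pseudo-Weight Bounds \\ for Projective Geometry Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give short proofs of the pseudo-weight bounds that Smarandache and Wauer
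  proved for the binary LDPC codes of the planes $\PGq$, $q$ even. The main
  one says that a pseudo-codeword with entries in $\{0,1,2\}$, in which both
  $1$ and $2$ occur and which reduces modulo $2$ to a codeword, has AWGNC
  pseudo-weight at least $\frac43(q+2)$. We obtain it in one line from two
  standard counts, without the general inequalities for vectors on which
  earlier proofs rest. Their bound for arbitrary non-negative vectors is also
  proved, with its equality case, by a variant of a classical argument.
\end{abstract}

\maketitle

\section{Introduction}

Type-I projective geometry low-density parity-check codes~\cite{KLF} have
enough structure to allow explicit statements about their behavior under
linear programming (LP) decoding. That behavior is governed by the
pseudo-codewords and their pseudo-weights. Smarandache and Wauer~\cite{SW}
proved several bounds on these weights, and the purpose of this paper is to
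simplify the proofs.

Fix $q\defeq 2^s$, $s\geq1$, and let $\Pi$ be the set of the
$n\defeq q^2+q+1$ points of $\PGq$. We use only the incidence properties of
the plane: two points determine one line, two lines meet in one point, and
there are $q+1$ points on a line and $q+1$ lines through a point. The code
$\cC\subseteq\{0,1\}^\Pi$ consists of the vectors whose support meets every
line in an even number of points. Its minimum distance is
\[
  d\defeq q+2 .
\]

\begin{example}\label{ex:fano}
  For $q=2$, take the points $0,\ldots,6$ and the lines $\{j,j+1,j+3\}$
  modulo $7$. The non-zero codewords are the complements of the lines, for
  instance $(0,0,1,0,1,1,1)$ and $(1,0,0,1,0,1,1)$.
\end{example}

It was known before~\cite{SW} that every non-zero pseudo-codeword has
pseudo-weight at least $d$, see~\cite{VK}. We take as the main theorem
of~\cite{SW} its new lower bound for these codes, \cite[Cor.~3.11]{SW}. It
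raises $d$ to $\frac43 d$ for pseudo-codewords with entries in $\{0,1,2\}$
that contain both a $1$ and a $2$ and reduce modulo $2$ to a codeword. We
know of two earlier proofs.
\begin{itemize}
\item In~\cite{SW}, a lower bound on the support is combined with a lower
  bound on the pseudo-weight of an arbitrary non-negative
  vector~\cite[Th.~3.7]{SW}. The latter, due to Wauer, is proved by reducing
  to vectors with two non-zero values and then minimizing over their
  multiplicities. Both steps use calculus.
\item The shorter proof of Vontobel and Smarandache~\cite[Lemma~5, Cor.~6,
  Th.~8]{VS}, see also~\cite{SV}, first establishes a one-parameter family of
  bounds for arbitrary non-negative vectors. It then eliminates the number of
  twos and optimizes the parameter.
\end{itemize}
Both proofs draw two facts from the geometry: the entries add up to at least
$2d$, and at least $d$ of them equal $1$. We keep these two facts and observe
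that they give the theorem directly, because the $2$-norm of such a vector is
determined by its sum and its number of ones. The general inequality for
vectors, the support bound and the optimization all drop out.

So that all theorems proved in~\cite{SW} are covered, we also prove the bound
for arbitrary vectors, with its equality case. It is a special case of the
P\'olya--Szeg\H{o} inequality~\cite{PS}. Our proof of it is much shorter than
the one in~\cite{SW}, but it is a rearrangement of the argument of Diaz and
Metcalf~\cite{DM}, and we do not claim that it is simpler than theirs.
Finally, we replace the eigenvalue computation in~\cite[Th.~3.12]{SW}, which
exhibits a minimal pseudo-codeword of full support, by a single count.

Section~\ref{definitions} fixes the notation, Section~\ref{results} contains
all statements and proofs, and Section~\ref{conclusions} concludes. No result
of the cited papers is used in the proofs.

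\section{Background and Definitions}\label{definitions}

For $\vx\in\R^\Pi$ and $A\subseteq\Pi$ we write
$\vx(A)\defeq\sum_{P\in A}x_P$. The \emph{fundamental cone} $\cK$ of the
line--point incidence matrix~\cite{FWK,KV} is the set of non-negative vectors
$\vomega\in\R^\Pi$ such that
\begin{equation}\label{eq:cone}
  \vomega(\ell)\geq 2\omega_P
  \qquad\text{for every line $\ell$ and every $P\in\ell$.}
\end{equation}
Its elements are the \emph{pseudo-codewords}. Every codeword lies in $\cK$,
since a line that meets its support does so at least twice. A non-zero
$\vomega\in\cK$ is \emph{minimal} if it spans an edge of $\cK$, that is, if
$\vomega=\vect{u}+\vect{v}$ with $\vect{u},\vect{v}\in\cK$ forces $\vect{u}$
to be a multiple of $\vomega$.

The additive white Gaussian noise channel (AWGNC) \emph{pseudo-weight} of a
non-zero, non-negative vector $\vx$ is~\cite{FKKR,KV}
\[
  \wps(\vx)\defeq\frac{S^2}{Q},
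  \qquad\text{where}\quad
  S\defeq\sum_i x_i,\quad Q\defeq\sum_i x_i^2 .
\]
It is unchanged by positive scaling. The letters $S$ and $Q$ always refer to
the vector whose pseudo-weight is being considered.

\begin{remark}\label{rem:convention}
  By the convention of~\cite[Rem.~2.3]{SW}, pseudo-codewords are scaled to
  have integer entries and to reduce modulo $2$ to a codeword. The proof
  of~\cite[Lemma~3.10]{SW}, on which the main theorem rests there, also uses
  that the values $1$ and $2$ both occur. We state these hypotheses
  explicitly where they are needed.
\end{remark}

\section{Bounds on the Pseudo-Weight}\label{results}

The lines through a point $P$ cover $P$ exactly $q+1$ times and every other
point once. Hence, for all $\vx\in\R^\Pi$,
\begin{equation}\label{eq:pencil}
  \sum_{\ell\ni P}\vx(\ell)=\vx(\Pi)+q\,x_P .
\end{equation}
The next two statements are \cite[Lemma~3.1, Th.~3.2]{SW}. Their proofs are
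standard, cf.~\cite{KS,VS,XF}.

\begin{lemma}\label{lem:sum}
  If $\vomega\in\cK$, then $\vomega(\Pi)\geq d\,\omega_P$ for every point $P$.
\end{lemma}

\begin{proof}
  By \eqref{eq:pencil} and \eqref{eq:cone},
  $\vomega(\Pi)+q\,\omega_P\geq 2(q+1)\omega_P$.
\end{proof}

\begin{theorem}\label{th:basic}
  Every non-zero $\vomega\in\cK$ satisfies
  $q+2\leq\wps(\vomega)\leq|\supp(\vomega)|$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:sum} gives $Q\leq S\max_P\omega_P\leq S^2/d$. The
  Cauchy--Schwarz inequality gives $S^2\leq|\supp(\vomega)|\cdot Q$.
\end{proof}

\subsection{A Lower Bound for Arbitrary Vectors}

The following is \cite[Th.~3.7]{SW}, with real entries allowed. The idea of
summing $(x_i-m)(M-x_i)\geq0$ is that of~\cite{DM}, and the midpoint of $m$
and $M$ is also the parameter chosen in~\cite[Cor.~7]{VS}. The later
subsections do not depend on this one.

\begin{theorem}\label{th:vector}
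  Let $\vx$ be a non-negative vector with $N\geq1$ non-zero entries, the
  smallest being $m$ and the largest $M$. Then
  \[
    \wps(\vx)\geq N\cdot\frac{4mM}{(m+M)^2}.
  \]
  If $m=M$, equality holds. If $m<M$, equality holds if and only if
  $\frac{NM}{m+M}$ entries equal $m$ and $\frac{Nm}{m+M}$ entries equal $M$.
\end{theorem}

\begin{proof}
  The statement is invariant under scaling, so assume $m+M=2$. The claimed
  bound is then $\delta\defeq NmM$. Summing $(x_i-m)(M-x_i)\geq 0$ over the
  support gives $Q\leq 2S-\delta$, and so
  \[
    S^2-\delta Q\;\geq\;(S-\delta)^2\;\geq\;0 .
  \]
  Equality holds exactly when every non-zero entry is $m$ or $M$ and
  $S=\delta$. If $t$ entries equal $m$ and the other $N-t$ non-zero entries
  equal $M$, then
  \[
    S-\delta=NM(1-m)-t(M-m)=(M-m)\left(\tfrac12NM-t\right).
  \]
  This vanishes if and only if $m=M$ or $t=\frac12NM=\frac{NM}{m+M}$.
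\end{proof}

\subsection{Pseudo-Codewords with Entries Zero, One, and Two}

We come to the main theorem, \cite[Cor.~3.11]{SW}. The proof also covers the
weaker hypothesis of~\cite[Th.~8]{VS} and shows when equality holds.

\begin{theorem}\label{th:main}
  Let $\vomega\in\cK$ have $t_1\geq1$ entries equal to $1$, $t_2\geq 1$
  entries equal to $2$, and all other entries equal to $0$. Assume that
  $\vomega\bmod 2$ is a codeword or, more generally, that $t_1\geq q+2$. Then
  \[
    \wps(\vomega)\geq\frac43(q+2),
  \]
  with equality if and only if $t_1=q+2$ and $t_2=\frac12(q+2)$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:sum}, applied to $\vomega$ at an entry $2$, gives
  $S\geq 2d$. If $\vomega\bmod 2$ is a codeword, the same lemma applied to
  it at an entry $1$ gives $t_1\geq d$. Since $Q=t_1+4t_2=2S-t_1$,
  \[
    S^2-dQ\;=\;S^2-2dS+d\,t_1\;\geq\;(S-d)^2\;\geq\;(S/2)^2 .
  \]
  Thus $\frac34S^2\geq dQ$, which is the bound. Equality means $t_1=d$ and
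  $S=2d$, that is, $t_1=d$ and $t_2=d/2$.
\end{proof}

\begin{example}
  The sum over $\R$ of the two codewords in Ex.~\ref{ex:fano} is the
  (non-minimal) pseudo-codeword $(1,0,1,1,1,2,2)$. Its pseudo-weight is
  $64/12=\frac43\cdot4$, so the bound is attained for $q=2$.
\end{example}

\begin{remark}
  The same computation handles larger entries. Let $\vomega\in\cK$ have
  largest entry $M\geq2$ and at least $d$ entries in the interval $[1,M-1]$.
  Then $S\geq Md$ by Lemma~\ref{lem:sum}, and
  $MS-Q=\sum_P\omega_P(M-\omega_P)\geq(M-1)d$. Hence
  \[
    S^2-dQ\;\geq\;(S-d)\big(S-(M-1)d\big)\;\geq\;\frac{M-1}{M^2}\,S^2,
  \]
  that is, $\wps(\vomega)\geq\frac{M^2}{M^2-M+1}(q+2)$. This bound is stated
  after~\cite[Th.~8]{VS} for integer pseudo-codewords with at least $d$ odd
  entries. For even $M$ that hypothesis implies ours. For odd $M$ the entries
  equal to $M$ cannot be counted, as $M$ times a codeword of weight $d$
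  shows.
\end{remark}

\subsection{A Minimal Pseudo-Codeword of Full Support}

The last result is \cite[Th.~3.12]{SW}. There, minimality is deduced from the
eigenvalues of the Gram matrix of the tight constraints. It can be read off
from~\eqref{eq:pencil} after a change of signs.

\begin{theorem}\label{th:line}
  Let $L$ be a line, and let $\vomega$ equal $q$ on $L$ and $1$ off $L$. Then
  $\vomega$ is a minimal pseudo-codeword, and
  $\wps(\vomega)=\frac{(2q+1)^2}{q+2}$.
\end{theorem}

\begin{proof}
  Every line $\ell\neq L$ has $\vomega(\ell)=2q$, and
  $\vomega(L)=q(q+1)\geq 2q$. As no entry exceeds $q$, we have
  $\vomega\in\cK$. The pseudo-weight follows from $S=q(2q+1)$ and
  $Q=q^2(q+2)$.

  Let $\vomega=\vect{u}+\vect{v}$ with $\vect{u},\vect{v}\in\cK$. For a line
  $\ell\neq L$ and the point where it meets $L$, inequality~\eqref{eq:cone}
  is tight for $\vomega$, hence also for $\vect{u}$. So the vector $\vx$ that
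  equals $-\vect{u}$ on $L$ and $\vect{u}$ off $L$ has $\vx(\ell)=0$ for all
  $\ell\neq L$. For this vector, the left-hand side of~\eqref{eq:pencil} is
  $\vx(L)$ if $P\in L$ and $0$ otherwise. Therefore $\vect{u}$ has a constant
  value $a$ on $L$ and a constant value $b$ off $L$. Now $\vx(\ell)=0$ reads
  $a=qb$, so $\vect{u}=b\,\vomega$.
\end{proof}

\section{Conclusions}\label{conclusions}

Under the hypotheses of Theorem~\ref{th:main}, the bound $\frac43(q+2)$
follows from summing over the lines through a point and from the identity
$Q=2S-t_1$. The same sum proves the minimality of the pseudo-codeword attached
to a line. The two conjectures \cite[Th.~3.4, Th.~3.14]{SW}, on the smallest
and the largest pseudo-weight of minimal pseudo-codewords that are not
codewords, are not addressed here.

\end{document}
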